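\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\vor}{\mathsf v}
\newcommand{\Ds}{D_\star}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{Remark}

\title{Optimal Private Score Estimation and Sampling for\\
Low-Dimensional Multi-Modal Distributions}
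\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models learn distributions on a union of low-dimensional subspaces at
a Wasserstein rate governed by the intrinsic dimension. So does a model that
copies its training set. We ask what remains possible when copying is excluded
by $(\eps,\delta)$-differential privacy. The target is any distribution on an
unknown union of $M$ smooth $k$-dimensional patches in $\R^d$, with no condition
on separation, reach, mixture weights or densities. We determine, up to
logarithmic factors, the private minimax risk of score estimation as a function
of the noise level, and that of sampling in $1$-Wasserstein distance. On a union
of subspaces, neither risk depends polynomially on $d$. On curved $C^\beta$
patches the ambient dimension returns through the factor $d^{k/(2k+2\beta)}$, and
we identify the noise levels at which it does. A single private synthetic data
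set attains all the rates through its kernel score. This answers, for data on a
union of manifolds, a question of Gao, Hung, Wu and Yu on private score
estimation with unknown low-dimensional geometry.
\end{abstract}

\section{Introduction}

A score-based diffusion model \cite{song} learns a distribution by estimating
the scores of its Gaussian smoothings. Its success in high dimension is usually
attributed to low-dimensional structure in the data. Wu and Cai \cite{wucai} made
this precise for multi-modal targets. Suppose the data lie on $M$ linear
subspaces of $\R^d$ of dimension at most $k$. From $n$ samples, their kernel
estimator has squared score error at noise level $t\le1$, and $W_1$ sampling
error, of respective orders
\begin{equation}\label{eq:wucai}
\frac{dM^3}{n\,t^{(k\vee2)/2+1}}\qquad\text{and}\qquad
\frac{dM^{3/2}}{n^{1/(k\vee2)}},
\end{equation}
up to logarithms. They ask whether the factor $d$ is necessary, and whether the
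theory extends to manifolds of different dimensions.

\paragraph{Learning without copying.}
Up to a logarithm, the rate $n^{-1/(k\vee2)}$ is also achieved by returning a
random training point. Such a guarantee cannot distinguish learning a
distribution from storing a sample, and trained diffusion models do reproduce
training images \cite{carlini}. Differential privacy is the standard way to
exclude this. In high dimension it usually costs a power of $d$ in sample size.
It is unclear whether low-dimensional structure removes that cost, because the
structure must itself be learned privately. \emph{Can a diffusion model exploit
unknown low-dimensional geometry without depending on any single training point?}

Gao, Hung, Wu and Yu \cite{gao} found minimax rates for private score estimation
under smoothness and tail conditions in the ambient space. They leave open the
problem of matching upper and lower bounds for data concentrated around an
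unknown manifold, and ask whether any gain carries over to sampling. We solve
both problems for data supported on a union of manifolds.

\subsection{Main contributions}

We allow any distribution on $M$ unknown patches. Each patch is a
$k$-dimensional flat bent by a map of $C^\beta$ norm at most $L\in[0,1]$. The
case $L=0$ includes unions of subspaces. Put
\[
\nu=\frac{M}{n\eps},\qquad \Ds=d^{\frac{k}{2(k+\beta)}},\qquad z=\Ds\nu .
\]
Theorems~\ref{thm:score} and~\ref{thm:lower} give the private minimax score risk
for $1/(n^2d)\le t\le c/\log n$. When $k\ge2$ and $t\ge d^{-1}\vee z^{2/k}$, it
is, up to logarithms,
\begin{equation}\label{eq:intro-score}
\frac{M}{n\eps}\left(\frac{1+\Ds L^2t^{\beta-1}}{t^{k/2+1}}
+\frac{\Ds L^{k/(k+\beta)}}{t^2}\right).
\end{equation}
Theorems~\ref{thm:sampling} and~\ref{thm:lower} show that the private minimax
$W_1$ risk is, up to logarithms,
\begin{equation}\label{eq:intro-w1}
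1\wedge\Big(\sqrt{M/n}+\nu^{1/k}+Lz^{\beta/k}+L^{k/(k+\beta)}z\Big).
\end{equation}

For bounded data on a union of subspaces, these results replace the prefactors
$dM^3$ and $dM^{3/2}$ in \eqref{eq:wucai} by $M/\eps$ and
$(M/\eps)^{1/(k\vee2)}$, and they do so with a private model.

Curvature changes the answer. For $C^2$ patches with $L=1$ and $k\ge4$,
\eqref{eq:intro-score} exceeds the flat rate by the factor
$1+t\,d^{k/(2k+4)}$. The ambient dimension thus costs nothing at small noise
levels and a power of $d$ at large ones. This cost is entirely due to privacy
(Remark~\ref{rem:nonprivate}).

The results are statistical. Our estimator does not run in polynomial time.

\subsection{Related works}

\paragraph{Diffusion models on low-dimensional data.}
Non-private intrinsic-dimension rates are known for subspaces \cite{chen,oko},
manifolds \cite{tang,azangulov}, noisy latent models \cite{yakovlev}, stratified
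spaces \cite{martinez} and measures of small Wasserstein dimension
\cite{chakraborty}. Bounding score error by Hellinger distance is a technique
from empirical Bayes \cite{jiang,wibisono}. We need a version with only
logarithmic dependence on $d$ (Lemma~\ref{lem:hell-score}).

\paragraph{Private synthetic data.}
On a known $k$-dimensional cube with $k\ge2$, hierarchical noisy counts give
$W_1$ error $(n\eps)^{-1/k}$ \cite{hvz}. Random tree embeddings extend this
approach to known finite metric spaces \cite{feldman}, and our transport pilot
follows these works. He, Strohmer, Vershynin and Zhu \cite{hsvz} treat one
unknown affine subspace under pure privacy, with an extra error term polynomial
in $d$. Intrinsic exponents for more general supports are obtained in
\cite{he,moayedi}. To our knowledge, these works determine neither the score risk
nor the joint role of curvature and ambient dimension.

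\paragraph{Private estimation of geometry.}
A single subspace can be learned privately without paying for $d$ under
general-position or singular-value-gap conditions \cite{singhal,tsfadia}. For
mean estimation, anisotropy removes the dependence on $d$ when the covariance is
known \cite{dagan}, but not in general when it is unknown \cite{gaucher}. Shaping
noise by a stabilized empirical covariance is an idea from
\cite{brown21,brown23,kuditipudi}. Our stabilization is a monotone fixed point,
similar in spirit to Lewis weights \cite{cohen}, and it tolerates any number of
outliers. We also use the projection mechanism \cite{nikolov}, exponentially
shifted Voronoi cells \cite{miller}, barycentric spanners \cite{awerbuch}, the
one-direction-at-a-time analysis of subspace approximation \cite{shyam}, and
moment comparison for Gaussian mixtures \cite{doss}. Our lower bounds use
fingerprinting \cite{bun,dssuv}, in a regime studied for averages in \cite{peter}
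and in a Bayesian form close to that of \cite{narayanan}.

\subsection{Notation}

Constants $c,C>0$ depend only on $k$ and $\beta$. Put $\Lambda=\log(nd/\delta)$.
We write $f\lesssim g$ for $f\le C\Lambda^Cg$. The Euclidean norm is $\|\cdot\|$,
and $\clip_R$ is the projection onto the centered ball of radius $R$. A finite
measure $\mu$ has mass $|\mu|$, and $\mu_t=\mu*\cN(0,tI_d)$. For finite measures,
$H^2(\mu,\mu')=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2$. Recall that $H$
is a metric that contracts under convolution, that
$H^2(\sum\mu_i,\sum\mu_i')\le\sum H^2(\mu_i,\mu_i')$, and that
$H^2(\cN(x,tI),\cN(y,tI))\le\|x-y\|^2/(4t)$.

\section{Problem formulation}

\subsection{Preliminaries}

\paragraph{Scores and denoisers.}
We observe a sample $S$ of $n$ independent draws from $p^\star$, with empirical
measure $p^S$. The score at level $t$ is $s_t^\star=\nabla\log p^\star_t$. Let
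$X\sim p^\star$ and $Y=X+\sqrt tZ$, with $Z$ standard Gaussian. Then
$m^\star(y)=y+ts_t^\star(y)$ equals $\E[X\mid Y=y]$. For any $s$, the map
$m(y)=y+ts(y)$ satisfies
\begin{equation}\label{eq:excess}
t^2\,\E\|s(Y)-s_t^\star(Y)\|^2=\E\|m(Y)-X\|^2-\E\|m^\star(Y)-X\|^2 ,
\end{equation}
and the same holds for each block of coordinates. We use this variance-exploding
form throughout. It is equivalent to the Ornstein--Uhlenbeck form by rescaling
space and time.

\paragraph{Sampling procedure.}
Set $T=n^2$ and $\tau=1/(n^2d)$. Given a probability measure $\widehat\mu$, draw
$\widehat Y_0\sim\cN(0,TI_d)$, solve
\begin{equation}\label{eq:sde}
\mathrm d\widehat Y_u=\nabla\log\widehat\mu_{T-u}(\widehat Y_u)\dd u+\mathrm dB_u ,
\end{equation}
and output $\widehat Y_{T-\tau}$.

\paragraph{Privacy.}
An algorithm is $(\eps,\delta)$-private if its output laws $P,P'$ on any two data
sets differing in one record satisfy $P(E)\le e^\eps P'(E)+\delta$ for all events
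$E$. This is required for all data sets, structured or not. Records are first
projected onto the unit ball. We use the following standard facts \cite{dwork}.
Post-processing preserves privacy, and parameters add under adaptive
composition. Changing at most $g$ records gives parameters
$(g\eps,ge^{g\eps}\delta)$. Laplace noise of scale $1/\alpha$ makes a count
$(\alpha,0)$-private. Finally, given $N$ candidates, each scored by a count, the
$(\alpha,0)$-private exponential mechanism loses at most
$2\alpha^{-1}\log(N/p)$ in score with probability at least $1-p$.

\subsection{Assumptions}

Fix an integer $k\ge1$, a real $\beta\ge1$ and $L\in[0,1]$. For
$g:[-1,1]^k\to\R^d$, write $\|g\|_{C^\beta}\le L$ if its partial derivatives of
order at most $\lceil\beta\rceil-1$ have norm at most $L$, and those of top order
are H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. A
\emph{patch} is the image of $[-1,1]^k$ under $u\mapsto b+Au+g(u)$, where
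$b\in\R^d$, $\|A\|_{\rm op}\le1$ and $\|g\|_{C^\beta}\le L$.

\begin{assumption}[Union of patches]\label{ass}
The target $p^\star$ is supported in the unit ball and in a union of $M$ patches.
We denote this class by $\cP$.
\end{assumption}

Patches may cross, touch, or have dimension below $k$. Every compact $C^\beta$
manifold of dimension at most $k$ is covered by finitely many patches with $L=1$.
The algorithm knows $M,k,\beta,L$ but not the patches. Throughout,
$0<\eps\le1$, $0<\delta\le1/n$, $M\le n\eps$, and $n$ exceeds a constant. In
particular $\eps,\nu\ge1/n$.

The upper bounds use Assumption~\ref{ass} only through the following fact.

\begin{claim}\label{claim:cells}
There are constants $q,C_0\ge2$ and nested partitions of the support, at levels
$j\ge0$, into at most $K_j=M2^{kj}$ \emph{cells}. Each level-$j$ cell has diameter
at most $C_02^{-j}$ and lies within $C_0L2^{-j\beta}$ of a linear subspace of
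dimension at most $q$.
\end{claim}

\section{Main results}

\subsection{Algorithm}

Put $\alpha=\eps/\Lambda^7$, $\gamma=3\alpha\Lambda$,
$j_\star=\lfloor k^{-1}\log_2\Ds\rfloor$ and $\eta_j=C_0L2^{-j\beta}+1/(nd)$. All
minimizers are chosen measurably.

\paragraph{Motivation.}
To hide a point in a sum, isotropic noise must be as large in every direction as
the point itself. But if the point is nearly a combination of many others, noise
along those other points hides most of it. Isotropic noise is then needed only at
the size of the remainder. On a patch, the remainder is the Taylor error of a
fine cell.

\paragraph{Shaped release.}
Let $U$ be a finite multiset of vectors of norm at most $2$ in a Euclidean space,
and let $\eta\ge1/(nd)$. Put $\sigma(\ell)=0$ for $\ell\le\alpha$. For
$\ell>\alpha$, let $\sigma(\ell)>0$ solve $\alpha(1+\sigma)e^\sigma=\ell$.
Starting from $(\eta^2/\alpha)I$, iterate
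\begin{equation}\label{eq:fixed}
\Sigma\longmapsto\frac{\eta^2}{\alpha}I
+\sum_{x\in U}e^{-\sigma(x^\top\Sigma^{-1}x)}xx^\top .
\end{equation}
Let $\Sigma$ be the limit, and define the \emph{weights}
$w_x=e^{-\sigma(x^\top\Sigma^{-1}x)/2}$. For a function $\phi$ with values in
$[-1,1]$, the shaped release with parameter $\eta$ is
\begin{equation}\label{eq:release}
\sum_{x\in U}\phi(x)w_xx+\cN(0,\Sigma/\gamma).
\end{equation}

\paragraph{Step 1: a codebook.}
Draw $G\in\R^{d'\times d}$ with independent $\cN(0,1/d')$ entries, where
$d'=\lceil\Lambda^2\rceil$. Fix a family $\mathcal H$ of subspaces of $\R^{d'}$ of
dimension at most $q$ with the following property. For every subspace $F$ of
dimension at most $q$, some $F'\in\mathcal H$ has $\dist(v,F')\le\|v\|/(nd)$ for
all $v\in F$. Spans of points from a net of the sphere give
$\log|\mathcal H|\le C\Lambda^3$.

Initially all points are active. For $r=0,1,\dots$, put $n_r=n2^{-r}$ and perform
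the following round, as long as $\alpha n_r/\Lambda^4\ge M$. Let $j$ be the
largest level with $K_j\le\alpha n_r/\Lambda^4$, and let $i=(j-j_\star)_+$.
\begin{enumerate}
\item A candidate consists of $F_1,\dots,F_{K_j},F'_1,\dots,F'_{K_i}\in\mathcal H$
and a map $a:[K_j]\to[K_i]$. It \emph{captures} $x$ if some $b$ satisfies
\[
\dist(Gx,F_b)\le4\eta_j\quad\text{and}\quad\dist(Gx,F'_{a(b)})\le4\eta_i .
\]
The first such $b$ is the \emph{class} of $x$, and $a(b)$ is its \emph{group}.
Select a candidate by the $(\alpha,0)$-private exponential mechanism, scored by
the number of active points captured.
\item In each group of captured active points, start from $V=\{0\}$ and repeat the
following $q$ times. Draw a standard Gaussian $g$, make the shaped release of the
group with $\eta=32q(q+1)\eta_j$ and
$\phi(x)=\operatorname{sign}\ip{g}{P_{V^\perp}x}$, and adjoin it to $V$. Record
the final $V$. Do this $\lceil\Lambda^2\rceil$ times independently. All $K_i$
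groups are processed, including empty ones.
\item Deactivate every point within $\Lambda(\eta_i+2^{k(i-j)}\eta_j\sqrt d)$ of a
recorded subspace.
\end{enumerate}
The codebook $\cZ$ consists of $0$ and a minimal $\sqrt\tau$-net of the unit ball
of each recorded subspace. Thus $\log|\cZ|\le C\Lambda$. Let $\bar x$ be a nearest
codeword to $x$, and let $e(x)=\|x-\bar x\|$.

For $b>0$, a \emph{random Voronoi map at scale $b$} is
$\vor(x)=\arg\min_{o\in\cZ}(\|x-o\|-bE_o)$. Here the $E_o$ are independent
standard exponentials conditioned on $\max_oE_o\le\Lambda^2$.

\paragraph{Step 2: a transport pilot.}
Let $l_0=\lfloor k^{-1}\log_2(1/\nu)\rfloor$. Draw independent Voronoi maps at
scales $2^{-1},\dots,2^{-l_0}$. Let $\Pi_l$ be the partition of $\cZ$ generated by
the first $l$ of them. For every block of every $\Pi_l$, release the number of
$x\in S$ with $\bar x$ in the block, plus Laplace noise of scale $1/\alpha$. Let
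$\mu^{(0)}$ be a probability measure on $\cZ$ that minimizes the largest
discrepancy between $n\mu^{(0)}$ and these noisy counts.

\paragraph{Step 3: moment pilots.}
Rounding to the codebook is too crude for score estimation at large noise levels,
so we also estimate local moment tensors. For each dyadic $t\in(\nu^{2/k},1]$ do
the following. Put
\begin{equation}\label{eq:radii}
b_t=\frac{\sqrt t}{\Lambda^3},\qquad r_t=\frac14\sqrt{\frac t\Lambda},\qquad
\rho_t=\frac{Lt^{\beta/2}}{\Lambda^3}\,\ind\{t^{k/2}>z\}.
\end{equation}
Let $l$ be the smallest level with $C_02^{-l}\le b_t$. Let
$J=\lceil3\Lambda\rceil$, $Q=(J+1)^{q+1}$, and
\[
\Phi(v)=\big(v^{\otimes m}/\sqrt{m!}\big)_{0\le m\le J},\qquad
\Phi_o(x)=\Phi\big((x-o)/\sqrt t\big).
\]
On the unit ball, $\Phi$ has norm at most $2$ and is $3$-Lipschitz.

Draw a Voronoi map at scale $b_t$. For $o\in\cZ$, let
$S_o=\{x\in S:\vor(x)=o,\ e(x)\le b_t\}$. Both $x$ and $\bar x$ lie in the closed
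ball $B(o,r_t)$ for $x\in S_o$, by Lemma~\ref{lem:voronoi}. Release
$\widehat N_o$, the count $|S_o|$ plus Laplace noise of scale $1/\alpha$. Skip $o$
if $\widehat N_o<2\Lambda^2/\alpha$. Otherwise release two vectors.
\begin{itemize}
\item The first is the shaped release of
$\{\Phi_o(x):x\in S_o,\ e(x)\le\rho_t\}$, with $\phi=1$ and
\[
\eta=12QC_0L2^{-(l+j_\star)\beta}/\sqrt t+1/(nd).
\]
This defines $w_x$ for those points. Set $w_x=0$ for the other points of $S_o$.
If $\rho_t=0$, omit this release and set every $w_x=0$.
\item The second is $\sum_{x\in S_o}(1-w_x)\Phi_o(\bar x)+\cN(0,\alpha^{-2}I)$.
\end{itemize}
For each released vector $v$, choose a nonnegative measure $\mu$ of mass at most
$\widehat N_o+\Lambda^2/\alpha$ that minimizes $\|v-\int\Phi_o\dd\mu\|$. Its
support is restricted to $B(o,r_t)\cap\{e\le\rho_t\}$ for the first vector, and to
$B(o,r_t)\cap\cZ$ for the second. Sum all these measures and normalize to obtain
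$\mu^{(t)}$. If the sum is zero, use the point mass at $0$.

\paragraph{Step 4: one synthetic data set.}
Let $\cR_t$ and $\cW$ be the rates in \eqref{eq:rates} below. Among empirical
measures of $n$ points in the unit ball, let $\widetilde\mu$ minimize
\begin{equation}\label{eq:aggregate}
\frac{W_1(\mu,\mu^{(0)})}{\cW}+\sum_{t}\frac{t\,H^2(\mu_t,\mu^{(t)}_t)}{\cR_t},
\end{equation}
where the sum is over the levels of Step~3. Output
\[
\widehat\mu=\Big(1-\frac1n\Big)\widetilde\mu+\frac1n\,\mathrm{Unif}(\cZ),\qquad
\widehat s_t=\clip_{\Lambda\sqrt{d/t}}\big(\nabla\log\widehat\mu_t\big).
\]

\subsection{Theoretical guarantees}

Let $\psi(u)=Lu^{\beta/k}(1+u)$. Informally, a part of the support that carries
mass $z/u$ can be located privately to accuracy $\psi(u)$. Taking the worst such
part gives
\[
\cG_t=\sup_{u\ge z\vee t^{k/2}}\frac zu\min\{\psi(u)^2,\,td,\,1\},\qquad
\cG=\sup_{u\ge z}\frac zu\min\{\psi(u),1\}.
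\]
The two rates are
\begin{equation}\label{eq:rates}
\cR_t=\min\{t,\nu t^{1-k/2}\}+\nu\min\{td,1\}+\cG_t,\qquad
\cW=\sqrt{M/n}+\nu^{1/k}+\cG .
\end{equation}

\begin{theorem}[Score estimation]\label{thm:score}
The output $\widehat\mu$ is $(\eps,\delta)$-private. For every $p^\star\in\cP$ and
every $t\in[\tau,1]$,
\[
\E\int\|\widehat s_t-s_t^\star\|^2\dd p_t^\star\lesssim\cR_t/t^2 .
\]
\end{theorem}

\begin{theorem}[Sampling]\label{thm:sampling}
Let $\widehat p$ be the law of the output of \eqref{eq:sde} given $\widehat\mu$.
For every $p^\star\in\cP$, we have $\E\,W_1(\widehat p,p^\star)\lesssim\cW$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose $M\ge2$, $d\ge C\log n$ and $\delta\le n^{-3}$. For every
$0<t\le c/\log n$, all $(\eps,\delta)$-private estimators $\widehat s$ and
$\widehat p$ satisfy
\[
\sup_{p^\star\in\cP}\E\int\|\widehat s-s_t^\star\|^2\dd p_t^\star
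\ge\frac{c\,\cR_t}{t^2(\log n)^C},\qquad
\sup_{p^\star\in\cP}\E\,W_1(\widehat p,p^\star)\ge\frac{c\,\cW}{(\log n)^C}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:thm}. We note three consequences.
\begin{itemize}
\item \emph{Explicit rates.} Up to a factor $2$, $\psi$ is a power function on
each side of $u=1$. It reaches order one at $u=L^{-k/(k+\beta)}$. Checking these
points and the left endpoint shows that $\cW$ has the order \eqref{eq:intro-w1}.
For $z\le1$ and $t\ge1/d$, the same check shows that $\cG_t$ has order
$L^2z(t\vee z^{2/k})^{\beta-k/2}+L^{k/(k+\beta)}z$. This gives
\eqref{eq:intro-score}.
\item \emph{Unions of subspaces.} If $L=0$, then $\cG_t=\cG=0$ and
$\cR_t/t^2\le2\nu/t^{(k\vee2)/2+1}$. The target may put mass on intersections,
and components may have arbitrarily small weight.
\item \emph{One release for all noise levels.} The lower bound allows an estimator
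to spend its whole privacy budget on one value of $t$. Up to logarithms, this
gains nothing over $\widehat\mu$.
\end{itemize}

\begin{remark}\label{rem:nonprivate}
Without privacy, for $k\ge2$, the clipped score of $p^S$ has risk
$\lesssim M/(nt^{k/2+1})$ on all of $\cP$. To see this, apply
Lemma~\ref{lem:hell-score} with $\mu=p^S$ and $\cZ=S$, and use
\eqref{eq:sampling}. A fresh point falls in an unoccupied level-$j$ cell with
probability at most $K_j/n$, so
$\E[e(X)^2\ind\{e(X)>\sqrt t\}]\lesssim Mt^{1-k/2}/n$.
\end{remark}

\section{Analysis}

We state the main lemmas here. Their proofs are in Appendix~\ref{app:lem}.

\paragraph{Proof sketch of Theorems~\ref{thm:score} and~\ref{thm:sampling}.}
Adding a point can only increase $\Sigma$. It therefore lowers every old leverage
score, while the sum of all leverage scores cannot fall. So the old scores change
in total by at most the score of the new point. This is why the shaped release
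is private on every input.

\begin{lemma}\label{lem:release}
The iteration \eqref{eq:fixed} converges. With $y_x=w_xx$, the following hold.
\begin{enumerate}
\item[(a)] $y_x^\top\Sigma^{-1}y_x\le\gamma$ for every $x\in U$.
\item[(b)] Adding one vector changes the old weights by at most $3\Lambda$ in
$\ell_1$. For fixed $\phi$, the release \eqref{eq:release} is
$(C\alpha\Lambda^3,\delta/\Lambda^4)$-private under addition or removal of one
vector.
\item[(c)] Any part of $U$ that lies within $\eta/(4Q)$ of a subspace of dimension
at most $Q$ contains at most $3Q^2/\alpha$ vectors with $w_x<1$.
\end{enumerate}
\end{lemma}

In Step~1, a group of $2^{k(j-i)}$ fine cells has approximation error $\eta_i$ and
privacy error about $2^{k(i-j)}\eta_j\sqrt d$. The two balance when the group has
$\Ds$ fine cells, which explains the exponent of $d$.

\begin{lemma}\label{lem:codebook}
For $p^\star\in\cP$, $t\in[\tau,1]$ and $\rho_t$ as in \eqref{eq:radii},
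\[
\E\frac1n\sum_{x\in S}e(x)\lesssim\nu+\cG,\qquad
\E\frac1n\sum_{x\in S}\min\{e(x)^2,td\}\ind\{e(x)>\rho_t\}\lesssim\cR_t .
\]
\end{lemma}

The indicator cannot in general be dropped. Points within $\rho_t$ of the codebook
may be too numerous to round, and the first release of Step~3 handles them.

\begin{lemma}\label{lem:pilots}
For $p^\star\in\cP$, we have $\E\,W_1(\mu^{(0)},p^S)\lesssim\cW$. For each level
$t$ of Step~3, we have $\E\,H^2(\mu^{(t)}_t,p^S_t)\lesssim\cR_t/t$. Moreover, for
all $0<t\le1$,
\begin{equation}\label{eq:sampling}
\E\,W_1(p^S,p^\star)\lesssim(M/n)^{1/(k\vee2)},\qquad
\E\,H^2(p^S_t,p^\star_t)\lesssim M/(nt^{k/2}).
\end{equation}
\end{lemma}

Hellinger accuracy at level $t/2$ gives score accuracy at level $t$.

\begin{lemma}\label{lem:hell-score}
Let $\mu$ be a probability measure with at most $e^{C\Lambda}$ atoms and mass at
least $e^{-C\Lambda}$ at each point of a nonempty set $\cZ$. Let
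$e=\dist(\cdot,\cZ)$ and $s=\clip_{\Lambda\sqrt{d/t}}(\nabla\log\mu_t)$. For any
$p^\star$ on the unit ball,
\[
t^2\!\int\|s-s_t^\star\|^2\dd p^\star_t\lesssim tH^2(\mu_{t/2},p^\star_{t/2})
+\int\min\{e^2,td\}\ind\{e>\sqrt t\}\dd p^\star+\frac tn .
\]
\end{lemma}

\paragraph{Proof sketch of Theorem~\ref{thm:lower}.}
We bend the patches at two scales. An estimate of a coarse displacement must
correlate with the fine displacements of individual sites, and privacy forbids
this. A denoiser also sees its own noisy input, so the next lemma allows for that
side information.

Consider $K\le n\eps$ sites $b$, split into groups $a$ of $N$ sites each. Let
$D\ge d/2$. Take independent $\theta_a\sim\cN(0,A^2I_D/D)$ and
$\xi_b\sim\cN(0,B^2I_D/D)$, and put $x_b=\theta_{a(b)}+\xi_b$. For fixed
$o_b\in\R^{d-D}$, let $p^\star$ put mass $1/(e^4n\eps)$ at each $(o_b,x_b)$ and
the rest at $0$.

\begin{lemma}\label{lem:finger}
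Assume $d\ge C\log n$, $\delta\le n^{-3}$ and
\begin{equation}\label{eq:ratio}
100\le A/B\le\sqrt D/(N\zeta),\qquad\zeta=\sqrt{6\log n}.
\end{equation}
Let $w\in\R^D$ be a randomized function of an $(\eps,\delta)$-private output on
$S$. It may also use $x_{b_0}+\sqrt tZ$ for one fixed site $b_0$, provided
$tD\ge A^2$. Then, with probability at least $0.99$, we have
$\|\theta_a\|\le2A$, $\|\xi_b\|\le2B$ and $\|w-\theta_a\|>A/10$ for all $a,b$.
\end{lemma}

\section{Discussion}

Intrinsic-dimension rates on a union of subspaces do not require memorization. On
curved supports, privacy brings back the ambient dimension by the amounts in
\eqref{eq:rates}.

Several questions remain. The searches in Steps~1, 3 and~4 are not efficient, and
we do not know whether the rates are attainable in polynomial time. The
logarithmic factors have exponents that grow with $k$ and $\beta$, and we have not
tried to reduce them. The score lower bound stops at $t=c/\log n$, above which
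the noise can merge distinct patches. Finally, we assume known parameters,
bounded support, and data lying exactly on the patches. Adaptation, subgaussian
tails and ambient noise are not treated.

\appendix

\section{Proof of theorems}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:score}}

\paragraph{Privacy.}
Regard $n$ as a fixed parameter, so that the algorithm is defined on multisets of
any size. Add one record. Condition on the earlier releases and on the auxiliary
randomness ($G$, the vectors $g$ and the Voronoi shifts). Whether a point is
active, and which group, block or set $S_o$ it belongs to, then depend on that
point alone. So in each stage of parallel releases, only one release changes its
law.

There are at most $C\Lambda^3$ stages, and each is
$(C\alpha\Lambda^3,\delta/\Lambda^4)$-private. For the shaped releases this is
Lemma~\ref{lem:release}(b). For the second vector of Step~3, that lemma bounds the
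change in the mean by $2(1+3\Lambda)$, and Lemma~\ref{lem:gauss} applies. The
other stages are $(\alpha,0)$-private. Composition gives
$(C\eps/\Lambda,C\delta/\Lambda)$. A replacement is a removal followed by an
addition, so $(\cZ,\widehat\mu)$ is $(\eps,\delta)$-private for large $n$.

\paragraph{Accuracy.}
The measure $p^S$ competes in \eqref{eq:aggregate}, and its objective has
expectation $\lesssim1$ by Lemma~\ref{lem:pilots}. The same is therefore true of
$\widetilde\mu$. Passing to $\widehat\mu$ costs at most $2/n$ in $W_1$ and in
$H^2$. The triangle inequality and \eqref{eq:sampling} give
\begin{equation}\label{eq:final}
\E\,W_1(\widehat\mu,p^\star)\lesssim\cW,\qquad
\E\,H^2(\widehat\mu_t,p^\star_t)\lesssim\cR_t/t
\end{equation}
for the levels of Step~3. The second bound is trivial for $t\le\nu^{2/k}$, where
$\cR_t\ge t$. For general $t$, take a dyadic $t'\in(t/4,t/2]$. Replacing $u$ by
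$2^ku$ shows that $\cG_{t'}\le2^k\cG_t$, so $\cR_{t'}\le C\cR_t$. Since $H$
contracts, $t\,\E H^2(\widehat\mu_{t/2},p^\star_{t/2})\lesssim\cR_t$.

Let $F(\cZ,x)=\min\{e(x)^2,td\}\ind\{e(x)>\sqrt t\}$. On the unit ball it is at
most $\min\{td,1\}$. Exchanging a training point with a fresh point and using
privacy gives
\[
\E\int F(\cZ,\cdot)\dd p^\star\le e^\eps\,\E\frac1n\sum_{x\in S}F(\cZ,x)
+\delta\min\{td,1\}\lesssim\cR_t .
\]
The last step uses Lemma~\ref{lem:codebook}, $\rho_t\le\sqrt t$ and
$\delta\le\nu$. Since $t/n\le\cR_t$, Lemma~\ref{lem:hell-score} completes the
proof.\qed

\subsection{Proof of Theorem~\ref{thm:sampling}}

Given $\widehat Y_0=y$, the solution of \eqref{eq:sde} is a mixture of Brownian
bridges of duration $T$ from $y$ to $X'$. Here $X'$ is drawn from the posterior of
$\widehat\mu$ given the observation $y$ at level $T$. Thus
\[
\widehat Y_{T-\tau}=X'+\frac\tau T(\widehat Y_0-X')+\sqrt{\tau(1-\tau/T)}\,Z,
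\qquad
\E\|\widehat Y_{T-\tau}-X'\|\le\frac\tau T+\sqrt{\tau d}\le\frac2n .
\]
If $\widehat Y_0$ had law $\widehat\mu_T$, then $X'$ would have law $\widehat\mu$.
The total variation distance between $\widehat\mu_T$ and $\cN(0,TI)$ is at most
$1/(2\sqrt T)$, and $X'$ lies in the unit ball. Hence
$W_1(\widehat p,\widehat\mu)\le3/n$, and \eqref{eq:final} applies.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection $\gtrsim$ hides only constants and powers of $\log n$. Choose
unit vectors $v_1,\dots,v_M\in\R^{d_1}$ with $d_1\le C\log n$ and pairwise inner
products at most $1/2$ in absolute value. Normalized random sign vectors have
this property with positive probability.

\paragraph{The flat terms.}
The cubes $\{v_m\otimes u:u\in[\frac1{2\sqrt k},\frac1{\sqrt k}]^k\}$ lie in the
unit ball, on $M$ linear subspaces of dimension $k$. They are at distance at least
$1/2$ from each other and from $0$. Changing one record changes a private output
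by at most $\eps+\delta\le2\eps$ in total variation. So if two targets are within
$1/(4n\eps)$ in total variation, coupling the samples shows that the outputs are
within $1/2$.

For $W_1$, place $K=K_j$ pairs of points on the cubes, with all points at least
$\Delta=c2^{-j}$ apart. For $\varsigma\in\{\pm1\}^K$, give the two points of pair
$b$ the masses $(1\pm\vartheta\varsigma_b)/(2K)$. Targets at Hamming distance $h$
are at $W_1$ distance at least $\Delta\vartheta h/K$. By Assouad's lemma, the risk
is at least $c\Delta\vartheta$ if neighboring targets give outputs within $1/2$ in
total variation. This holds for $j=0$ and $\vartheta=c\sqrt{M/n}$, because the
samples then have KL divergence at most $Cn\vartheta^2/M$. It also holds for
$\vartheta=1$ and the smallest $j$ with $K_j\ge4n\eps$. We obtain the terms
$\sqrt{M/n}$ and $\nu^{1/k}$.

For the score, put $\Delta=C\sqrt{t\log n}$ and
$K=\lfloor\min\{cM\Delta^{-k},n\eps\}\rfloor$. Then $K\ge1$ in the stated range of
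$t$. Place $K$ pairs $x_b^\pm$ on the cubes, with $\|x_b^+-x_b^-\|=\sqrt t$ and
distinct pairs at least $\Delta$ apart. Put mass $1/(4n\eps)$ at each
$x_b^{\varsigma_b}$ and the rest at $0$. Under the two values of $\varsigma_b$,
the estimator's laws overlap by at least $1/2$. So do the laws
$\cN(x_b^\pm,tI)$. Averaging over $\varsigma$, the denoiser
$\widehat m(y)=y+t\widehat s(y)$ therefore has
\[
\E\|\widehat m(Y)-X\|^2\ge\frac{K}{4n\eps}\cdot\frac t{16}.
\]
Rounding $Y$ to the nearest atom has risk at most
$K\sup_{r\ge\Delta}r^2e^{-r^2/(8t)}\le t/n^2$. By \eqref{eq:excess}, $t^2$ times
the score risk is $\gtrsim\min\{t,\nu t^{1-k/2}\}$.

\paragraph{Bent patches.}
Let $D=d-d_1-k$. Use one patch for the origin. For $m<M$, use
\[
u\longmapsto\big(v_m/4,\ u/(4\sqrt k),\ F_m(u)\big)\in\R^{d_1}\times\R^k\times\R^D .
\]
Fix levels $i\le j$. Split $[-1,1]^k$ into $2^{ki}$ coarse cubes $a$. Split the
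concentric cube of half the side length in each of them into $N=2^{k(j-i)}$ fine
cubes $b$. Let $\chi$ be smooth, compactly supported in $(-1,1)^k$, and equal to
$1$ on $[-\frac12,\frac12]^k$. Let $\chi_a,\chi_b$ be its rescalings to these
cubes, except that $\chi_a\equiv1$ if $i=0$. Set
\[
F_m=\sum_a\theta_a\chi_a+\sum_b\xi_b\chi_b ,
\]
with independent coefficients on different patches. The images of the centers of
the fine cubes are the sites of Lemma~\ref{lem:finger}. There are
$K=(M-1)2^{kj}$ of them, with total mass $\pi=K/(e^4n\eps)$.

Bumps of the same scale have disjoint supports. So on the event that all
$\|\theta_a\|\le2A$ and all $\|\xi_b\|\le2B$, the target is in $\cP$ provided
\begin{equation}\label{eq:admissible}
B\le c_1L2^{-j\beta},\qquad B\le A\le1/10,\qquad
A\le100c_1L2^{-i\beta}\ \text{ if }i\ge1,
\end{equation}
where $c_1$ is a small constant. For $i=0$ the coarse term is part of the affine
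offset. For $i=j=0$ we may also take $\chi_b\equiv1$, and then the first condition
is unnecessary.

\paragraph{Choice of parameters.}
Let $j_0\ge0$ be the largest integer with
$100\cdot2^{j_0(k+\beta)}\le\sqrt D/\zeta$. Then $D_0=2^{kj_0}$ satisfies
$\Ds\ge D_0\gtrsim\Ds$. For the score, fix $u\ge z\vee t^{k/2}$ and let
$\bar A=\min\{1,\sqrt{td}\}/10$. For $W_1$, fix $u\ge z$ and let $\bar A=1/10$.
\begin{enumerate}
\item If $u\le1$, let $i$ be the largest nonnegative integer with
$2^{-i}\ge Cu^{1/k}\sqrt{\log n}$, or $0$ if there is none. Take $j=i+j_0$,
$B=c_1L2^{-j\beta}$ and $A=100c_1L2^{-i\beta}$.
\item If $1<u\le D_0$, take $i=0$ and the largest $j$ with $2^{kj}\le D_0/u$. Take
$B=c_1L2^{-j\beta}$ and $A=100c_1L2^{(j_0-j)(k+\beta)}$.
\item If $u>D_0$, take $i=j=0$, $A=\bar A$ and $B=A/100$.
\end{enumerate}
The first two cases are needed only if $L>0$. In them, scale $A$ and $B$ down by a
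common factor if necessary, so that $A\le\bar A$. In every case \eqref{eq:ratio}
and the required parts of \eqref{eq:admissible} hold, $K\le n\eps$, and
\begin{equation}\label{eq:choice}
\pi\gtrsim z/u,\qquad A\gtrsim\min\{\psi(u),\bar A\}.
\end{equation}
The third construction also has $\pi\ge c\nu$ and $A=\bar A$, for every $L$. For
the score, sites in different coarse cubes are at least $C\sqrt{t\log n}$ from
each other and from $0$.

\paragraph{The geometric terms.}
For the score, consider only the last $D$ coordinates in \eqref{eq:excess}. Round
$Y$ to the nearest atom and return the vector $\theta_a$ of its coarse cube, or
$0$ for the origin. The cube is wrong with probability at most $n^{-3}$. On the
norm event, this denoiser has risk at most
$4\pi B^2+25A^2n^{-3}\le\pi A^2/2000$.

For each site $b_0$, apply Lemma~\ref{lem:finger} to the last block $w$ of
$\widehat m((o_{b_0},x_{b_0})+\sqrt tZ)$. With probability at least $0.99$, the
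norm event holds and $\|w-x_{b_0}\|\ge A/10-2B\ge0.08A$. Averaging over the prior
on the norm event, $t^2$ times the maximal score risk is at least $\pi A^2/200$.
By \eqref{eq:choice} this gives $\cG_t$. The third construction gives
$\nu\min\{td,1\}$.

For $W_1$, draw a point from $\widehat p$ conditioned on $\{\|y\|\ge1/8\}$, and let
$w$ be its last block. Set $w=0$ if that set has no mass. Suppose
$W_1(\widehat p,p^\star)\le\pi A/200$. An optimal coupling then moves mass at most
$\pi/10$ farther than $A/20$. So the conditioned point is within $A/20$ of a site
with probability at least $0.9$. On the norm event this implies
$\|w-\theta_a\|\le A/10$ for some $a$. By Lemma~\ref{lem:finger}, with probability
at least $0.9$ the norm event holds and $W_1(\widehat p,p^\star)>\pi A/200$. With
\eqref{eq:choice} this gives $\cG$.\qed

\section{Proof of lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:release}}

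The map \eqref{eq:fixed} is continuous, bounded and increasing in the Loewner
order. Its iterates therefore increase to a fixed point. Adding a vector increases
the map, and hence the limit.

\paragraph{Part (a).}
Write $\ell_x=x^\top\Sigma^{-1}x$, $\sigma_x=\sigma(\ell_x)$ and
$\lambda_x=y_x^\top\Sigma^{-1}y_x=e^{-\sigma_x}\ell_x$. Then $\lambda_x$ is an
increasing function of $\ell_x$, and $\sigma_x=(\lambda_x/\alpha-1)_+$. Since
$\ell_x\le4\alpha/\eta^2$, we have $\sigma_x\le2\Lambda$. Thus
$\lambda_x\le\gamma$.

\paragraph{Part (b).}
Use primes for quantities after adding $x_0$. Since $\Sigma'\succeq\Sigma$, every
old vector has $\lambda'_x\le\lambda_x$ and $\sigma_x'\le\sigma_x$. On the other
hand, $\sum_x\lambda_x=\tr(I-\frac{\eta^2}\alpha\Sigma^{-1})$ does not decrease.
Therefore
\[
\sum_{x\in U}(\sigma_x-\sigma'_x)\le\frac1\alpha\sum_{x\in U}(\lambda_x-\lambda'_x)
\le\frac{\lambda'_{x_0}}\alpha\le3\Lambda .
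\]
This bounds the change in the weights. Let $m,m'$ be the means of the two
releases. Using $y_x=e^{-(\sigma_x-\sigma'_x)/2}y'_x$ and part (a), we get
\[
\tr\big(\Sigma'^{-1}(\Sigma'-\Sigma)\big)\le\gamma(1+3\Lambda),\qquad
\|(\Sigma'/\gamma)^{-1/2}(m'-m)\|\le\gamma(1+3\Lambda).
\]
Apply Lemma~\ref{lem:gauss} with $\kappa=12\alpha\Lambda^2$.

\paragraph{Part (c).}
The weighted vectors of this part also lie within $\eta/(4Q)$ of the subspace.
Remove $R=\lceil2Q/\alpha\rceil$ spanners (Lemma~\ref{lem:spanner}) from them, one
after another. Any remaining vector $y_x$ has an approximate representation by
each spanner. Averaging the $R$ representations gives
\[
y_x=\sum_jc_jy_j+f,\qquad\sum_jc_j^2\le Q/R\le\alpha/2,\qquad\|f\|\le\eta/2 .
\]
By Cauchy--Schwarz, every $v$ satisfies
$\ip{y_x}{v}^2\le(\sum c_j^2+\alpha\|f\|^2/\eta^2)\,v^\top\Sigma v$. Hence
$\lambda_x\le3\alpha/4$ and $w_x=1$. At most $QR\le3Q^2/\alpha$ vectors were
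removed.\qed

\subsection{Proof of Lemma~\ref{lem:codebook}}

Condition on $S$. We show that round $r$ leaves at most $n_r/2$ active points with
high probability, if it starts with at most $n_r$.

\paragraph{The selected groups are nearly flat.}
Consider the spans of at most $q+1$ sample points. Consider also the spaces
$F+\R x$, where $x\in S$ and $F$ is the subspace of a cell containing $x$ at some
level up to $\log_2n$. There are at most $n^C$ such spaces. By the singular value
bounds for Gaussian matrices \cite[Theorem~4.6.1]{vershynin}, with probability at
least $1-1/n$ we have $\|v\|/2\le\|Gv\|\le2\|v\|$ on all of them. Assume this event.

Approximate in $\mathcal H$ the images under $G$ of the subspaces of the level-$j$
and level-$i$ cells. Map each fine cell to its ancestor. This candidate captures
every point, since the relevant distances at level $l\in\{i,j\}$ are at most
$2C_0L2^{-l\beta}+2/(nd)\le4\eta_l$. There are at most $\exp(CK_j\Lambda^3)$
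candidates. So with probability at least $1-n^{-2}$, the selected candidate misses
at most $CK_j\Lambda^3/\alpha\le Cn_r/\Lambda$ active points.

Suppose the images of some sample points lie within $\Delta$ of a subspace of
dimension at most $q$. Lemma~\ref{lem:spanner} gives at most $q$ of these points,
$x_1,x_2,\dots$, such that each $x$ among them has
$\|G(x-\sum c_mx_m)\|\le(q+1)\Delta$ for some coefficients. Then
$\|x-\sum c_mx_m\|\le2(q+1)\Delta$. Hence each class lies within $8(q+1)\eta_j$,
and each group within $8(q+1)\eta_i$, of a subspace of $\R^d$ of dimension at most
$q$. By Lemma~\ref{lem:release}(c), at most $3q^2K_j/\alpha\le Cn_r/\Lambda$
captured points have weight below $1$.

\paragraph{Learning one group.}
Fix a group, with weighted vectors $y_x$, and put $\varrho=\eta/\sqrt\alpha$. Let
$V_m$ be the space after $m$ releases, and let
\[
E_m=\min_{\dim U\le q-m}\ \sum_x\dist(y_x,V_m+U).
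\]
We claim that, given the past, with probability at least $1/5$,
\begin{equation}\label{eq:recursion}
E_{m+1}\le C\big(E_m+\eta\sqrt d/\alpha\big).
\end{equation}
Take a minimizing $U\perp V_m$, and let $P$ project onto $(V_m+U)^\perp$. Put
$u_x=P_Uy_x$, $f_x=Py_x$ and $R=\sum\|u_x+f_x\|$. Thus $E_m=\sum\|f_x\|$. Since
$E_{m+1}\le R$, we may assume $R>400E_m$.

With probability at least $0.6$, the vector $g$ satisfies
\[
\sum|\ip{g}{u_x+f_x}|\ge R/20,\qquad\sum|\ip{g}{f_x}|\le10E_m,\qquad
\|P_Ug\|\le10\sqrt q .
\]
The last two follow from Markov's inequality. For the first, each summand is below
$\|u_x+f_x\|/10$ with probability at most $0.08$. So such summands account for
more than half of $R$ with probability at most $0.16$. On these three events the
choice of $\phi$ gives $\ip{g}{\sum\phi(x)u_x}\ge R/20-10E_m\ge R/40$. Hence
$\|\sum\phi(x)u_x\|\ge R/(400\sqrt q)$.

Let $v$ be the release. By symmetry of its noise,
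$\|P_Uv\|\ge R/(400\sqrt q)$ with conditional probability at least $1/2$. Put
$\Theta^2=\sum\|f_x\|^2$. Lemma~\ref{lem:release}(a) gives
$y_xy_x^\top\preceq\gamma\Sigma$, so $\|f_x\|\le\sqrt\gamma(\varrho+\Theta)$.
Therefore $\Theta^2\le\sqrt\gamma(\varrho+\Theta)E_m$, which implies
$\Theta\le\varrho+2\sqrt\gamma E_m$. Since
$\tr(P\Sigma P)\le\varrho^2d+\Theta^2$, with conditional probability at least
$0.9$,
\[
\|Pv\|\le E_m+10\gamma^{-1/2}(\varrho\sqrt d+\Theta)
\le21E_m+20\eta\sqrt d/\alpha .
\]
All these events hold with probability at least $0.6\cdot0.4>1/5$.

Let $U'$ be the orthogonal complement of $P_Uv$ in $U$. Write
$u_x\in c_xP_Uv+U'$, with $|c_x|\le\|u_x\|/\|P_Uv\|$. Then
$y_x\in V_{m+1}+U'+f_x-c_xPv$. Thus $E_{m+1}\le E_m+R\|Pv\|/\|P_Uv\|$, which proves
\eqref{eq:recursion}.

Iterating, one run on a group of $N$ points gives, with probability at least
$5^{-q}$,
\[
\sum_xw_x\dist(x,V_q)\le C\big(N\eta_i+\eta_j\sqrt d/\alpha\big).
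\]
With probability at least $1-n^{-2}$, some run succeeds in every group.

\paragraph{Summing over rounds.}
The right-hand sides sum over the groups to at most
$Cn_r(\eta_i+2^{k(i-j)}\eta_j\sqrt d)$. By Markov's inequality, at most
$Cn_r/\Lambda$ captured points of weight $1$ stay active. In total, at most
$Cn_r/\Lambda\le n_r/2$ points stay active, as required.

Note that $\sqrt d=\Ds^{1+\beta/k}$. Considering $j\ge j_\star$ and $j<j_\star$
separately gives
\[
\eta_i+2^{k(i-j)}\eta_j\sqrt d\le C\psi(\Ds2^{-kj})+2\sqrt\tau
\lesssim\psi(2^rz)+\sqrt\tau .
\]
So the following holds with probability at least $1-C/n$. The points deactivated
in round $r$ form a fraction at most $2^{-r}$ of $S$ and have
$e(x)\lesssim\psi(2^rz)+\sqrt\tau$. The points never deactivated form a fraction
$\lesssim\nu$. Always $e(x)\le1$, and there are at most $C\Lambda$ rounds. Writing
$u=2^rz$ gives the first bound of the lemma.

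For the second bound, the failure event and the points never deactivated
contribute $\lesssim\nu\min\{td,1\}$. Rounds with $\psi(u)\le\sqrt\tau$ contribute
$\lesssim\tau\le\min\{t,\nu t^{1-k/2}\}$. Any other round contributes only if
$\psi(u)\gtrsim\rho_t$. This forces $u\gtrsim t^{k/2}$: it follows from the
definition of $\rho_t$ when $t^{k/2}>z$, and from $u\ge z$ otherwise. Such a round
contributes $\lesssim(z/u)\min\{\psi(u)^2,td,1\}$. Replacing $u$ by
$u\vee t^{k/2}$ bounds this by $\cG_t$, up to logarithms.\qed

\subsection{Proof of Lemma~\ref{lem:pilots}}

With probability at least $1-1/n$, every Laplace variable has absolute value at
most $\Lambda^2/\alpha$. The losses are bounded, so we may assume this event.

\paragraph{The transport pilot.}
Let $\bar p$ be the empirical measure of the $\bar x$. On every block, $\mu^{(0)}$
and $\bar p$ differ by at most $2\Lambda^2/(n\alpha)$. Let $N_l$ count the blocks
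of $\Pi_l$ that contain some $\bar x$ with $e(x)\le2^{-l}$. These codewords lie in
$K_l$ sets of diameter at most $C2^{-l}$. Lemma~\ref{lem:voronoi} and independence
of the maps give
\[
\E N_l\le K_l\prod_{l'\le l}(1+1/n)\exp(C2^{l'-l})\le CK_l .
\]
Moreover,
\[
\sum_{A\in\Pi_l}\big(\bar p(A)-\mu^{(0)}(A)\big)_+
\le\frac{2\Lambda^2N_l}{n\alpha}+\frac{2^l}n\sum_{x\in S}e(x).
\]
Blocks of $\Pi_l$ have diameter at most $2\Lambda^22^{-l}$. By
Lemmas~\ref{lem:transport} and~\ref{lem:codebook},
\[
\E\,W_1(\mu^{(0)},p^S)\lesssim2^{-l_0}+\nu\sum_{l\le l_0}2^{(k-1)l}+\nu+\cG
\lesssim\cW .
\]

\paragraph{The moment pilot: rounding error.}
Put $\omega=Lt^{(\beta-1)/2}\ind\{t^{k/2}>z\}\le1$, so that
$\rho_t\le\omega\sqrt t$ and $\rho_t\le b_t$. If $\omega>0$, taking $u=t^{k/2}$ in
the definition of $\cG_t$ shows that $\omega^2zt^{-k/2}\le\cG_t/t$. Since
$t>\nu^{2/k}$, in all cases
\begin{equation}\label{eq:budget}
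\nu t^{-k/2}(1+\omega^2\Ds)\le\cR_t/t .
\end{equation}
Define
\[
\mu^o=\sum_{x\in S_o}\big(w_x\delta_x+(1-w_x)\delta_{\bar x}\big),\qquad
\mu'=\frac1n\sum_o\mu^o .
\]
By subadditivity,
\[
H^2(\mu'_t,p_t^S)\le\frac{\#\{x\in S:e(x)>b_t\}}n
+\frac1n\sum_{e(x)\le b_t}(1-w_x)\frac{e(x)^2}{4t}.
\]
Points with $e(x)>\rho_t$ contribute $\lesssim\cR_t/t$ in expectation, by
Lemma~\ref{lem:codebook}. The others contribute only if $\rho_t>0$.

In that case, consider the points of $S_o$ in one cell of level $l+j_\star$, with
subspace $F$. Their features lie within $\eta/(4Q)$ of the span of $\Phi(F+\R o)$,
because $\Phi$ is $3$-Lipschitz. This span has dimension at most $Q$, which bounds
the number of monomials of degree at most $J$ in $q+1$ variables. By
Lemma~\ref{lem:voronoi}, the expected number of nonempty pairs of a cell and a
center $o$ is at most $CK_{l+j_\star}\lesssim M\Ds t^{-k/2}$. By
Lemma~\ref{lem:release}(c), the expected number of points with $e(x)\le\rho_t$ and
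$w_x<1$ is $\lesssim nzt^{-k/2}$. Each contributes at most $\omega^2/n$. By
\eqref{eq:budget}, $\E H^2(\mu_t',p_t^S)\lesssim\cR_t/t$.

\paragraph{The moment pilot: estimation error.}
Fix $o$, and put $N=|S_o|$ and $\kappa=(1+\omega^2\Ds)/\eps$. If $o$ is skipped,
it contributes $N\le3\Lambda^2/\alpha\lesssim\kappa$ to the unnormalized squared
Hellinger error. Empty sets are skipped. If $o$ is kept, the mass constraint lies
between $N$ and $3N$, so the noiseless vectors are feasible.

Let $\widehat v$ be the projection of $v^*+\zeta_1+\zeta_2$ onto a compact convex
set $\mathcal K\ni v^*$. Then
$\|\widehat v-v^*\|^2\le\ip{\zeta_1+\zeta_2}{\widehat v-v^*}$, and so
\begin{equation}\label{eq:projection}
\|\widehat v-v^*\|^2\le\|\zeta_1\|^2+2\sup_{v,v'\in\mathcal K}\ip{\zeta_2}{v-v'} .
\end{equation}
For the first release, split the noise according to the two terms of
\eqref{eq:fixed}. The part $\zeta_1$ along the data has
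$\E\|\zeta_1\|^2\le4N/\gamma$. The isotropic part is
$\zeta_2=\eta g/\sqrt{\alpha\gamma}$, with $g$ standard Gaussian and
$\eta\lesssim\omega\Ds^{-\beta/k}+1/(nd)$.

Take the supremum of $\ip{g}{\Phi_o(x)}$ over those $x\in B(o,r_t)$ within
$\rho_t$ of one fixed codeword, when there are any. It has mean at most
$3\omega\sqrt d$ by the Sudakov--Fernique inequality \cite{vershynin}, and it is
$2$-Lipschitz in $g$. By Gaussian concentration, maximizing over the codewords and
the value $0$ adds at most $C\sqrt\Lambda$ to the mean. Thus
\eqref{eq:projection} has expectation
\[
\lesssim\frac N\eps+\frac N\eps\Big(\omega\Ds^{-\beta/k}+\frac1{nd}\Big)
\big(\omega\sqrt d+1\big)\lesssim N\kappa .
\]
For the second release take $\zeta_1=0$. The feasible support is finite, and the
same argument gives $\lesssim N/\eps$.

Apply Lemma~\ref{lem:moments} to $\mu^o$, which has mass $N$, and the sum of the
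two fitted measures. Their smoothings have expected squared Hellinger distance
$\lesssim\kappa$. The expected number of nonempty $S_o$ is at most
$CK_l\lesssim Mt^{-k/2}$. Summing over $o$ and dividing by $n$ gives the left side
of \eqref{eq:budget}, up to logarithms. Combine this with the rounding error.
Finally, normalizing a measure at most doubles its Hellinger distance to a
probability measure.

\paragraph{Sampling error.}
Apply Lemma~\ref{lem:transport} to the cells of Claim~\ref{claim:cells}, up to the
largest $j$ with $K_j\le n$. This gives
$\E W_1(p^S,p^\star)\le C2^{-j}+C\sum_{l\le j}2^{-l}\sqrt{K_l/n}$, and hence the
first bound in \eqref{eq:sampling}. For the second, use the $\lesssim Mt^{-k/2}$
cells at the first level with $C_02^{-l}\le r_t$. For the restrictions of
$p^\star$ and $p^S$ to a cell $A$, the quantity $\Delta$ of
Lemma~\ref{lem:moments} has $\E\Delta^2\le Cp^\star(A)/n$. So each cell
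contributes at most $C/n$.\qed

\subsection{Proof of Lemma~\ref{lem:hell-score}}

Let $Y=X+\sqrt tZ$ with $X\sim p^\star$. Given $Y$, draw $X'$ from the posterior
under $\mu$, independently of $X$. Put $m(y)=\E[X'\mid Y=y]$ and
$V(y)=\E[\|X-X'\|^2\mid Y=y]$.

\paragraph{Comparing posterior means.}
Add the noise in two equal halves, and let $U$ be the intermediate point. Let
$P_y,P'_y$ be the laws of $2U-y$ given $Y=y$ under the priors $p^\star$ and $\mu$.
They are the two posteriors convolved with $\cN(0,tI)$. Put $h(y)=H(P_y,P_y')$.
The joint laws of $(U,Y)$ are at Hellinger distance
$H(p^\star_{t/2},\mu_{t/2})$, and their $Y$-marginals are no farther apart. The
triangle inequality gives
\[
\E\,h(Y)^2\le4H^2(p^\star_{t/2},\mu_{t/2}).
\]
By Cauchy--Schwarz,
$(\int f\dd(P_y-P'_y))^2\le2h(y)^2\int f^2\dd(P_y+P_y')$. Apply this to
$f=\ip{v}{\cdot-m^\star(y)}$ for unit vectors $v$. We obtain
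\begin{equation}\label{eq:means}
\|m(y)-m^\star(y)\|^2\le h(y)^2\big(4t+2V(y)\big).
\end{equation}

\paragraph{Localizing the posterior.}
Let $\Gamma$ be the maximum of $|\ip{Z}{x'-X}|/\|x'-X\|$ over the atoms $x'\ne X$
of $\mu$, or $0$ if there are none. Then $\E(\Gamma^2-C\Lambda)_+\le1/n$. Compare
an atom $x'$ with the point of $\cZ$ nearest to $X$, and write $r=\|x'-X\|$ and
$e=e(X)$. The posterior mass of $x'$ is at most
\[
\mu(x')\exp\Big(C\Lambda-\frac{r^2-e^2}{2t}+\frac{\Gamma(r+e)}{\sqrt t}\Big)
\le\mu(x')\exp\Big(C\Lambda-\frac{r^2}{4t}+\frac{e^2}t+\frac32\Gamma^2\Big).
\]
Multiply by $\exp(r^2/(4t))$, sum over $x'$, and apply Jensen's inequality. This
gives
\[
\E\big[\|X-X'\|^2\mid X,Z\big]\le C\Lambda t+4e(X)^2+6t\Gamma^2 .
\]
Since $h^2\le2$, \eqref{eq:means} now shows that every event $\Omega$ determined by
$Y$ satisfies
\[
\E\big[\|m(Y)-m^\star(Y)\|^2\ind_\Omega\big]\le C\Lambda tH^2(p^\star_{t/2},\mu_{t/2})
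+C\,\E\big[e(X)^2\ind\{e(X)>\sqrt t\}\ind_\Omega\big]+Ct/n .
\]

\paragraph{Clipping.}
Put $R=\Lambda\sqrt{td}$ and $\Omega=\{e(Y)\le3R\}$. On $\Omega$ we have
$e(X)\le3R+\sqrt t\|Z\|$. Hence
$\E[e(X)^2\ind_\Omega\mid X]\lesssim\min\{e(X)^2,td\}$. Clipping is a contraction,
so this bounds the squared distance between $ts$ and $\clip_R(ts_t^\star)$ on
$\Omega$.

Off $\Omega$, that squared distance is at most $4R^2$. There, either $e(X)>2R$ or
$\|Z\|>\Lambda\sqrt d$. The first case is covered by the second term of the lemma,
and the second case has probability at most $(nd)^{-2}$. Finally,
$ts_t^\star(Y)=-\sqrt t\,\E[Z\mid Y]$. By Jensen's inequality, clipping it costs at
most $t\,\E(\|Z\|-\Lambda\sqrt d)_+^2\le t/n$.\qed

\subsection{Proof of Lemma~\ref{lem:finger}}

Each exceptional probability below tends to $0$ as $n\to\infty$, uniformly in the
other parameters. The norm bounds follow from $D\ge C\log n$ and a union bound.

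\paragraph{Accuracy forces correlation.}
Put $1/v=1/A^2+N/B^2$ and $\widehat\theta_a=vB^{-2}\sum_{b\in a}x_b$. Then
$\theta_a=\widehat\theta_a+\sqrt{v/D}\,g_a$, where $g_a$ is standard Gaussian and
independent of $(x_b)_b$ and $w$. Also
$B^{-2}\sum_{b\in a}\xi_b=(\widehat\theta_a-\theta_a)/v+\theta_a/A^2$. Therefore
\begin{equation}\label{eq:identity}
\frac1{B^2}\sum_{b\in a}\ip{w-\theta_a}{\xi_b}
=\frac{\|g_a\|^2}D-\frac{\ip{w-\widehat\theta_a}{g_a}}{\sqrt{vD}}
+\frac{\ip{w-\theta_a}{\theta_a}}{A^2}.
\end{equation}
With high probability, every $a$ has $0.9\le\|g_a\|^2/D\le4$ and
$\ip{w-\widehat\theta_a}{g_a}\le\zeta\|w-\widehat\theta_a\|$.

Suppose $\|w-\theta_a\|\le A/10$. Then
$\|w-\widehat\theta_a\|\le A/10+2B\le A/8$. Since $1/v\le2N/B^2$, \eqref{eq:ratio}
bounds the subtracted term by $\sqrt2/8$. The last term is at least $-1/5$. So
\eqref{eq:identity} is at least $1/2$.

\paragraph{Privacy forbids correlation.}
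If side information is used, put
$\bar\xi=\E[\xi_{b_0}\mid\xi_{b_0}+\sqrt tZ]$ and $\xi'_{b_0}=\xi_{b_0}-\bar\xi$.
Otherwise put $\bar\xi=0$. For all remaining sites put $\xi'_b=\xi_b$. The
coordinates of $\bar\xi$ have variance at most $B^4/(tD^2)$. Since $tD\ge A^2$, we
have $\|\bar\xi\|\le2B^2/A$ with high probability.

Fix $b$, and replace every copy of site $b$ in the sample by $0$. On this modified
sample, $(w,\theta_{a(b)})$ is independent of the Gaussian vector $\xi'_b$. So the
event
\[
\mathcal E_b=\big\{\ip{w-\theta_{a(b)}}{\xi_b'}>\|w-\theta_{a(b)}\|\,\zeta B/\sqrt D\big\}
\]
then has probability at most $n^{-3}$.

The number of copies is binomial with mean $e^{-4}/\eps$. By the Chernoff bound,
it exceeds $g=\eps^{-1}\log n$ with probability at most $e^{-3g}\le n^{-3}$. Apply
group privacy conditionally on the parameters, the sample and $Z$. On the original
sample,
\[
\mathbb P(\mathcal E_b)\le n\cdot n^{-3}+ng\delta+n^{-3}.
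\]
The sum over the $K\le n\eps$ sites is at most $(2+\log n)/n$.

If no $\mathcal E_b$ occurs and $\|w-\theta_a\|\le A/10$, the left side of
\eqref{eq:identity} is at most
\[
\frac A{10B^2}\Big(\frac{N\zeta B}{\sqrt D}+\frac{2B^2}A\Big)\le0.3 .
\]
This contradicts the lower bound of $1/2$.\qed

\section{Proof of Claim~\ref{claim:cells}}

Assign to each point of the support, measurably, one patch containing it and one
parameter $u$. A level-$j$ cell consists of the points of one patch whose
parameters lie in one dyadic cube of side $2^{1-j}$. The patch maps are
$C$-Lipschitz, which gives the diameter bound. Let $u_0$ be the center of the
cube. Take the span of $b$, the columns of $A$, and the derivatives of $g$ at
$u_0$ of orders $0,\dots,\lceil\beta\rceil-1$. Its dimension is bounded in terms
of $k$ and $\beta$. By Taylor's theorem, the cell lies within $CL2^{-j\beta}$ of
it.\qed

\section{Auxiliary lemmas}

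\begin{lemma}\label{lem:gauss}
Let $0\prec\Sigma\preceq\Sigma'$. Suppose that
$\tr(\Sigma'^{-1}(\Sigma'-\Sigma))$ and $\|\Sigma'^{-1/2}(m-m')\|$ are both at
most $\kappa\le1/2$. Then, for $0<\delta'<1$, the laws $\cN(m,\Sigma)$ and
$\cN(m',\Sigma')$ satisfy the privacy inequality in both directions with
parameters $(C\kappa\log(3/\delta'),\delta')$.
\end{lemma}

\begin{proof}
After an affine change, the laws are $\cN(u,I-\Delta)$ and $\cN(0,I)$, with
$\Delta\succeq0$, $\tr\Delta\le\kappa$ and $\|u\|\le\kappa$. The matrix
$\Gamma=(I-\Delta)^{-1}-I\succeq0$ has trace at most $2\kappa$. The
log-likelihood ratio at $x$ is
\[
-\tfrac12\log\det(I-\Delta)-\tfrac12\|\Gamma^{1/2}(x-u)\|^2+\ip ux-\tfrac12\|u\|^2 .
\]
Under either law, $x$ has covariance at most $I$ and mean of norm at most
$\kappa$. By Gaussian concentration, this expression has absolute value at most
$C\kappa\log(3/\delta')$ with probability at least $1-\delta'$.
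\end{proof}

\begin{lemma}\label{lem:spanner}
Suppose finitely many vectors lie within $\Delta$ of a subspace of dimension at
most $Q$. Then at most $Q$ of them, called a spanner, have the following property.
Every vector is within $(Q+1)\Delta$ of a combination of them with coefficients in
$[-1,1]$.
\end{lemma}

\begin{proof}
Project onto the subspace. Among the projections, choose a basis of their span
with maximal volume. By Cramer's rule, all coefficients in this basis lie in
$[-1,1]$. Undoing the projections costs at most $(Q+1)\Delta$.
\end{proof}

\begin{lemma}\label{lem:voronoi}
A random Voronoi map at scale $b$ satisfies $\|x-\vor(x)\|\le e(x)+b\Lambda^2$. For
every set $A$ fixed before the map is drawn,
$\E|\vor(A)|\le(1+1/n)\exp(2\operatorname{diam}(A)/b)$.
\end{lemma}

\begin{proof}
The first claim follows by comparing $\vor(x)$ with $\bar x$. For the second, drop
the conditioning. This costs a factor at most $1+1/n$, because
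$\log|\cZ|\le C\Lambda$. Fix $x_0\in A$. If $o\in\vor(A)$, then raising $E_o$ by
$2\operatorname{diam}(A)/b$ makes $o$ a minimizer at $x_0$. Given the other shifts,
the exponential tail yields
\[
\mathbb P(o\in\vor(A))\le e^{2\operatorname{diam}(A)/b}\,\mathbb P(\vor(x_0)=o).
\]
Sum over $o$.
\end{proof}

\begin{lemma}[see also \cite{weed}]\label{lem:transport}
Let $\Pi_0,\dots,\Pi_m$ be successively finer finite partitions of a set of
diameter at most $\Delta_{-1}$. Suppose the blocks of $\Pi_l$ have diameter at most
$\Delta_l$. Then probability measures on the set satisfy
\[
W_1(\mu,\mu')\le\Delta_m+\sum_{l=0}^m\Delta_{l-1}\sum_{A\in\Pi_l}(\mu(A)-\mu'(A))_+ .
\]
\end{lemma}

\begin{proof}
Match as much mass as possible within the blocks of $\Pi_m$, then within those of
$\Pi_{m-1}$, and so on. The inner sum is the mass left unmatched after level $l$.
Mass matched at the next stage moves at most $\Delta_{l-1}$.
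\end{proof}

\begin{lemma}\label{lem:moments}
Let $\mu\ne0$ and $\mu'$ be finite measures on $B(o,r_t)$. Put
$\Delta=\|\int\Phi_o\dd(\mu-\mu')\|+n^{-3}(|\mu|+|\mu'|)$. Then
$H^2(\mu_t,\mu'_t)\le C\Delta^2/|\mu|$.
\end{lemma}

\begin{proof}
Rescale so that $o=0$ and $t=1$. The density of $\mu_1$ relative to $\cN(0,I)$ is
$f(y)=\int e^{\ip vy-\|v\|^2/2}\dd\mu(v)$. Define $f'$ likewise. Then
\[
\E\big(f(Z)-f'(Z)\big)^2
=\sum_{m\ge0}\frac1{m!}\Big\|\int v^{\otimes m}\dd(\mu-\mu')\Big\|^2\le\Delta^2 ,
\]
because $\|v\|\le1/4$ and $J\ge3\Lambda$.

Let $\bar v$ be the mean of $\mu/|\mu|$. By Jensen's inequality,
$f(y)\ge e^{-2}|\mu|$ wherever $\ip{\bar v}y\ge-1$. There,
$(\sqrt f-\sqrt{f'})^2\le e^2(f-f')^2/|\mu|$. The complement has Gaussian measure
at most $e^{-8\Lambda}$. On it, use $(\sqrt f-\sqrt{f'})^2\le|f-f'|$ and
Cauchy--Schwarz. Its contribution is at most
$\Delta e^{-4\Lambda}\le\Delta^2/|\mu|$.
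\end{proof}

\end{document}
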